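# Sharp Limits of Model Averaging for Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Zou et al. (2021) average $S$ linear support vector machines, each with at most $d$ coefficients, using weights chosen by cross-validation. They prove asymptotic optimality in hinge risk when $d=O(n^\kappa)$ with $\kappa<1/5$ and $S=O(n^\tau)$ with $\tau<1-2\kappa$. We determine how far this result extends. We keep their regularity conditions, impose their curvature condition on a neighbourhood of fixed radius, and assume $d=o(n)$.

With a fixed number of folds, $d\to\infty$ and $S\ge3$, cross-validation is asymptotically optimal in all such problems if and only if $d^2\log S=o(n)$. Some weight rule is asymptotically optimal in all of them if and only if $\sqrt d\log S=o(n)$. This larger range is attained by minimising the in-sample hinge loss, which also has minimax regret when $d^{3/2}=o(n\log S)$. The lower bounds use non-nested candidates with strongly correlated covariates.

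**Keywords:** cross-validation, hinge loss, minimax lower bound, model averaging, support vector machine

## 1. Introduction

The accuracy of a support vector machine (SVM; Vapnik, 1995) depends on which covariates it is given. One may select a single subset, for instance by an information criterion (Zhang et al., 2016), or fit several subsets and average the results. Following Hansen (2007) and Hansen and Racine (2012), averaging weights are called asymptotically optimal if their risk is asymptotically as small as that of the best weights.

Zou et al. (2021) established this property for SVMs with $J$-fold cross-validation (CV). They considered minimising the in-sample hinge loss, but set it aside because of over-fitting. Write $S$ for the number of candidates and $d$ for their largest dimension. Their theorem requires $d=O(n^\kappa)$ with $\kappa<1/5$, and $S=O(n^\tau)$ with $\tau<1-2\kappa$.

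Other studies give further sufficient conditions. Yuan et al. (2021) treat leave-one-out CV with $\kappa<1/4$, $S=O(n)$ and bounded eigenvalues. Chen et al. (2026) study imbalanced classes, and arXiv:2612.14809 studies a smoothed hinge loss. Wan et al. (2025) allow Lipschitz losses and exponentially many candidates, with sub-Gaussian covariate vectors and assumed error bounds for the fits. For $k$-sparse candidates among $p$ covariates, they require $k\log(pS)=o(n)$. Their lower bound concerns estimation of the weights under squared loss. These results do not locate the point at which asymptotic optimality ends.

In learning theory, Lecué (2007) found optimal hinge-loss aggregation rates for fixed functions with values in $[-1,1]$, where the loss is linear. Sabato et al. (2015), building on Littlestone (1988), studied non-negative linear classifiers with a fixed threshold. They showed that empirical risk minimisation pays only the square root of the $\ell_1$ norm, up to logarithms. Theirs is the closest precedent for our upper bound. Here the scores have both signs, their range diverges, and the candidates are fitted on the data that also choose the weights.

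We obtain two boundaries. Both hold for $d=o(n)$ under the conditions of Section 3.1, which are those of Zou et al. with curvature on a fixed neighbourhood. Regret means hinge risk in excess of that of the best weights.

| Weights | Optimal in all regular designs if and only if | Worst-case regret in that range |
|---|---|---|
| $J$-fold CV ($J$ fixed, $d\to\infty$, $S\ge3$) | $d^2\log S=o(n)$ | $d\sqrt{\log S/n}$ |
| In-sample, and best possible | $\sqrt d\log S=o(n)$ | $d^{1/4}\sqrt{\log S/n}$, if $d^{3/2}=o(n\log S)$ |

For polynomially many candidates, the exponent $1/5$ can therefore be raised to $1/2$ and no further. In-sample weights allow every exponent below $1$. In the worst case, CV loses a factor $d^{3/4}$ against the criterion it replaced.

Section 2 defines the estimators, and Section 3 states the conditions and results. Section 4 constructs the designs behind the lower bounds, and Section 5 concludes. The proofs are in the Appendix.

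## 2. Model setup and estimation method

### 2.1 SVM and model averaging

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(x,y)$, where $y\in\{-1,1\}$ and $x=(1,x^+)\in\mathbb R^{p+1}$. For $\beta=(\beta_0,\beta^+)$, put
$$L(\beta)=\mathbb E(1-yx^{\mathrm T}\beta)_+,\qquad L_n(\beta)=\frac1n\sum_{i=1}^n(1-y_ix_i^{\mathrm T}\beta)_+ .$$
Candidate $s$ uses a non-random subvector $x_{(s)}$ of $x$ that includes the intercept. Let $V_s$ be the space of coefficient vectors supported on these coordinates, and define
$$\hat\beta_s\in\arg\min_{\beta\in V_s}\Big\{L_n(\beta)+\frac\lambda2\|\beta^+\|^2\Big\},\qquad \beta_s^*=\arg\min_{\beta\in V_s}L(\beta).$$

There are at most $S\ge2$ candidates, and $\dim V_s\le d$ with $d\ge2$. Both bounds depend on $n$, and $p$ is unrestricted. **Throughout, $d=o(n)$.** Each fit may use any penalty $\lambda\in[0,\lambda_n]$, where $\lambda_n=O(\sqrt{\log d/n})$ as in Zou et al.

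For $w$ in the probability simplex $\mathcal W$, let
$$\hat\beta(w)=\sum_sw_s\hat\beta_s,\qquad R_n(w)=L\{\hat\beta(w)\},\qquad \xi_n=\inf_{w\in\mathcal W}R_n(w).$$
The regret of $w$ is $\mathrm{Reg}(w)=R_n(w)-\xi_n$. A data-dependent $\hat w$ is *asymptotically optimal* if $R_n(\hat w)/\xi_n\to1$ in probability.

### 2.2 Weight choice criteria

Fix $J\ge2$, and split the sample into equal folds $\mathcal A(1),\dots,\mathcal A(J)$, taking $n$ to be a multiple of $J$. Let $\tilde\beta_s^{[-j]}$ be the fit without fold $j$, and let $\tilde\beta^{[-j]}(w)$ be the corresponding average. The weights $\hat w_{\rm cv}$ minimise
$$\mathrm{CV}_n(w)=\frac1n\sum_{j=1}^J\sum_{i\in\mathcal A(j)}\big(1-y_ix_i^{\mathrm T}\tilde\beta^{[-j]}(w)\big)_+ .$$
The displayed criterion of Zou et al. interchanges the training and validation blocks. We follow their verbal description and their proof.

The in-sample weights $\hat w_{\rm in}$ minimise $L_n\{\hat\beta(w)\}$. All our results hold for any choice among tied minimisers.

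## 3. Theoretical justification

### 3.1 Notations and technical conditions

Let $H_s=\mathbb E\{\delta_0(1-yx^{\mathrm T}\beta_s^*)x_{(s)}x_{(s)}^{\mathrm T}\}$, where $\delta_0$ is the Dirac function. This is the Hessian of $L$ on $V_s$ at $\beta_s^*$ (Koo et al., 2008).

A *design* is a sequence of distributions and candidate lists indexed by $n$. It is *regular* if the following hold for all large $n$, with positive constants independent of $n$ and $s$.

**Condition 1.** The two class-conditional densities of $x^+$ are continuous and have the same support.

**Condition 2.** $\|x^+\|_\infty<C_1$.

**Condition 3.** $\beta_s^*$ is unique, and $\|\beta_s^*\|\le C_2\sqrt{\dim V_s-1}$.

**Condition 4.** On a fixed neighbourhood of $1$, both class-conditional densities of $yx^{\mathrm T}\beta_s^*$ lie between a positive constant and $C_3$.

**Condition 5.** $H_s\succeq c_0I$, and $L(\beta_s^*+u)-L(\beta_s^*)\ge c_0\|u\|^2/2$ for all $u\in V_s$ with $\|u\|\le r_0$.

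**Condition 6.** $\xi_n\ge\xi_0$ with probability tending to one.

These are the conditions of Zou et al., with their growth restriction removed and the second part of Condition 5 added. Their proof passes from $H_s$ to a neighbourhood by continuity, which needs to be uniform when the design changes with $n$. We secure this by fixing $r_0$. Our lower bounds satisfy the added requirement, so they also apply under the original conditions.

Conditions 4 and 5 imply much more than Condition 3. The quadratic form of $H_s$ at $\beta_s^*$ equals the density of $yx^{\mathrm T}\beta_s^*$ at $1$. Hence
$$\|\beta_s^*\|^2\le C_3/c_0. \tag{1}$$
The scores $x^{\mathrm T}\beta_s^*$ are therefore $O(\sqrt d)$, which is the source of the factor $\sqrt d$ in the second boundary.

Finally, let $\Lambda_n=\max_s\lambda_{\max}(\mathbb Ex_{(s)}x_{(s)}^{\mathrm T})$, and put
$$\Gamma_n=d\sqrt{\frac{\log S}n},\qquad \Delta_n=d^{1/4}\sqrt{\frac{\log S}n}+\frac dn,\qquad r_n=\min\Big\{\sqrt{\frac{d\log S}n},\sqrt{\Delta_n}\Big\}.$$

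### 3.2 Theoretical results

**Lemma 1.** *In a regular design with $\Delta_n\to0$,*
$$\max_s\|\hat\beta_s-\beta_s^*\|+\max_{j,s}\|\tilde\beta_s^{[-j]}-\beta_s^*\|=O_p(r_n), \tag{2}$$
$$\sup_w\big|L_n\{\hat\beta(w)\}-R_n(w)\big|=O_p(\Delta_n), \tag{3}$$
$$\sup_w\Big|\mathrm{CV}_n(w)-\frac1J\sum_jL\{\tilde\beta^{[-j]}(w)\}\Big|=O_p(\Delta_n). \tag{4}$$

**Theorem 1.** *In a regular design with $\Delta_n\to0$, we have $\mathrm{Reg}(\hat w_{\rm cv})=O_p(\Delta_n+\sqrt{\Lambda_n}\,r_n)$. In particular, $\mathrm{Reg}(\hat w_{\rm cv})=O_p(\Gamma_n)$ whenever $\Gamma_n\to0$.*

If the eigenvalues $\Lambda_n$ are bounded, CV is thus asymptotically optimal as soon as $\sqrt d\log S=o(n)$. Without that extra assumption, the rate $\Gamma_n$ cannot be improved.

**Theorem 2.** *Suppose that $d\to\infty$, and that either $S\to\infty$ or $S\ge3$ is fixed. There are a regular design and a constant $c>0$ such that*
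$$\liminf_{n\to\infty}\Pr\big\{\mathrm{Reg}(\hat w_{\rm cv})\ge c\min(1,\Gamma_n)\big\}>0.$$
*The probability tends to one if $S\to\infty$. In the same design, $\max_s\|\hat\beta_s-\beta_s^*\|=o_p(1)$ and $\hat w_{\rm in}$ is asymptotically optimal. If $S\to\infty$ and $\Gamma_n\to0$, then also*
$$\Pr\Big\{\max_s\|\hat\beta_s-\beta_s^*\|\ge c\sqrt{d\log S/n}\Big\}\to1. \tag{5}$$

Three consistently estimated candidates are therefore enough to defeat CV when $d\asymp\sqrt n$.

Display (5) also corrects Lemma 1 of Zou et al. That lemma gives the rate $\sqrt{d\log d/n}$ for $S=O\{\exp(n^\tau)\}$ with $0<\tau<1/2-3\kappa/2$. In this range $\Gamma_n\to0$, so the factor $\log d$ has to be replaced by $\log S$. Their optimality theorem uses only polynomially many candidates, and under Condition 5 it follows from Theorem 1.

The next two theorems identify what the best weight rule can achieve.

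**Theorem 3.** *In a regular design with $\Delta_n\to0$, we have $\mathrm{Reg}(\hat w_{\rm in})=O_p(\Delta_n)$.*

**Theorem 4.** *Suppose that $d^{3/2}=o(n\log S)$. For every weight rule $\hat w$, possibly randomised, there is a regular design such that*
$$\Pr\big\{\mathrm{Reg}(\hat w)\ge c\min(1,\Delta_n)\big\}\ge1-S^{-1/4}-o(1).$$
*The constant $c>0$ and the constants in Conditions 1–6 are absolute.*

**Corollary 1.** *Fix sequences $d=o(n)$ and $S$.*

*(a) If $d\to\infty$ and $S\ge3$, then $\hat w_{\rm cv}$ is asymptotically optimal in every regular design if and only if $d^2\log S=o(n)$.*

*(b) Some weight rule is asymptotically optimal in every regular design if and only if $\sqrt d\log S=o(n)$. In that case $\hat w_{\rm in}$ is such a rule.*

## 4. Least favourable designs

We use two data generating processes (DGPs). In both, $y$ is a fair sign independent of a vector $z$, and $x^+=yz$. Thus $yx=(y,z)$, and it suffices to specify $z$.

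Let $U$ be uniform on $[0,2]$, and let $\varepsilon=(y,\varepsilon_1,\varepsilon_2,\dots)$ consist of fair signs. All the basic variables below are independent. Given a unit vector $\mathbf e$ with zero intercept entry, the *background law* is the law of
$$U\mathbf e+(I-\mathbf e\mathbf e^{\mathrm T})\varepsilon. \tag{6}$$
In every candidate, $yx_{(s)}$ is drawn from this law with probability $1/2$. This supplies the required curvature.

### 4.1 A design that misleads cross-validation

Define the following constants, which depend only on $J$:
$$\chi=\sqrt{\frac J{J-1}},\quad \eta=\frac{1+\chi-\sqrt{3+\chi^2}}2,\quad x_*=\chi-\eta,\quad h=\frac\eta J,\quad k=x_*-\frac h4,\quad A=\frac{10}\eta.$$
They satisfy $0<\eta<(\chi-1)/2$ and $1<x_*<\chi$.

Let $q=d-2$. If $S\to\infty$, take $m=S-1$ and $\omega=\sqrt{\log m/(4n)}$. If $S$ is fixed, take $m=2$ and $\omega=K_0/\sqrt n$, where $K_0$ is a large constant. Put
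$$\rho=\sqrt q\,\omega,\qquad \nu=q\omega.$$
If $\nu>1/8$, lower $q$, but not below $n^{1/4}$, and then lower $m$ if necessary, stopping as soon as $\nu\le1/8$. Afterwards $q\to\infty$, $m\to\infty$ in the first case, and $c\min(1,\Gamma_n)\le\nu\le1/8$.

**DGP1.** The vector $z$ consists of two scalars $v_0,v$ and $m$ blocks of length $q$. Candidate $0$ uses $v_0$. Candidate $s\in\{1,\dots,m\}$ uses $v$ and block $s$. With fair signs $\zeta_0,\dots,\zeta_m$, an observation has one of six types.

| Type | Probability | $v_0$ | $v$ | Block $s$ |
|---|---|---|---|---|
| background | $1/2$ | $U$ | $U$ | $(\varepsilon_1,\dots,\varepsilon_q)$ |
| noise | $1/8$ | $-1$ | $-1$ | $\zeta_s\mathbf 1$ |
| positive probe | $1/8$ | $0$ | $0$ | $\mathbf 1$ |
| negative probe | $1/8$ | $A$ | $0$ | $-\mathbf 1$ |
| kink | $2k\omega$ | $0$ | $1+h\nu(U-1)$ | $\zeta_0\mathbf 1$ |
| null | $1/8-2k\omega$ | $0$ | $0$ | $0$ |

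Here $\mathbf e$ is the coordinate vector of $v_0$ or of $v$.

The noise observations perturb each fit by order $\rho$, which moves its probe scores by order $\nu$. Within one candidate, the two probes cancel. A small weight on candidate $0$ removes the negative probe from the loss, so the perturbation enters the risk linearly. The kink observations make the fits respond nonlinearly to the noise. CV then favours a candidate that does very well on one training sample over the candidate that is best on the full sample.

### 4.2 A design that limits every weight rule

**DGP2.** Let $q=d-1$. The vector $z$ has $S$ blocks of length $q$, and candidate $s$ uses block $s$. Put
$$\mathbf e=(0,\mathbf 1/\sqrt q),\qquad \vartheta=\min\big\{1/40,\ (2\sqrt q\log S/n)^{1/2}\big\}.$$
For $l\in\{1,\dots,S\}$, the law $P_l$ has three types of observation.

- *Background*, with probability $1/2$: all blocks are equal, and $yx_{(s)}$ is given by (6).
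- *Rare*, with probability $1/(4\sqrt q)$: block $s$ is $-\iota_s\mathbf 1$. The $\iota_s$ are Bernoulli variables with mean $1/2$, except that $\iota_l$ has mean $(1-\vartheta)/2$.
- *Null*, with the remaining probability: $z=0$.

Candidate $l$ is the best one, but only about $n/(4\sqrt q)$ observations carry information about $l$.

### 4.3 Smoothing

To meet Condition 1, we modify both DGPs slightly. Let $\mathbf t$ have independent coordinates with the triangular density on $[-1,1]$. With probability $1-n^{-5}$, replace $z$ by $z+n^{-5}\mathbf t$. Otherwise replace it by $C'\mathbf t$, where the constant $C'$ exceeds the bound on $\|z\|_\infty$ by one.

## 5. Concluding remarks

Under Conditions 1–6 and $d=o(n)$, the worst-case cost of over-fitting the weights is small. The larger cost arises when weights learned from the fold fits are transferred to the full-sample fits.

Three questions remain open. First, our examples are non-nested, so we do not determine the boundary for nested or screened candidate lists. Second, Theorem 2 fixes $J$ and uses a Hessian that changes by a constant factor over a distance of order $\rho$. More folds or stronger smoothness might improve the rate of CV. Third, when $d^{3/2}$ is not $o(n\log S)$, we obtain the boundary for asymptotic optimality but not the exact minimax regret.

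## Appendix

### A.1 An inequality for convex hulls

For scores bounded by $B$, ordinary contraction gives a deviation of order $B\sqrt{\log S/n}$. The next lemma replaces $B$ by $\sqrt B$ when the candidates have bounded hinge loss.

The proof borrows the Gaussian perturbation of Langford and Shawe-Taylor (2002). It also uses information to bound a supremum, as in Russo and Zou (2016), and a potential that pays for conditioning, as in Raghavendra and Tan (2012). Its removal step is a conditional form of the contraction argument of Ledoux and Talagrand (1991).

**Lemma 2.** *Fix the data and put $g_i(\beta)=1-y_ix_i^{\mathrm T}\beta$. Let $\Theta$ be a set of pairs $(s,\beta)$ with $\beta\in V_s$ and $\|\beta-\beta_s^*\|\le r$. Suppose that $|g_i|\le B$ on $\Theta$ and $\|x_{(s),i}\|\le B$. Let $\mathcal Q$ be the set of finitely supported probability measures on $\Theta$, and let $D=B\log S+B^2r^2/2$. For independent fair signs $\sigma_i$ and $0<\delta\le1$,*
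$$\mathbb E\sup_{Q\in\mathcal Q}\sum_i\sigma_i(Qg_i)_+\le C\Big[\delta\sup_{(s,\beta)\in\Theta}\sum_i\{1+g_i(\beta)_+\}+\frac D\delta\Big],$$
*where $C$ is an absolute constant.*

**Proof.** Define
$$t_i=Qg_i,\qquad \ell_i=(t_i)_+,\qquad a_i=1+Q\{(g_i)_+\},\qquad b_i=1+Q\{(-g_i)_+\}.$$
Then $t_i,a_i,b_i$ are affine in $Q$, with $t_i=a_i-b_i$ and $\ell_i\le a_i$.

*Step 1: a divergence.* Obtain $\widetilde Q$ from $Q$ by adding $N(0,I/B)$ noise on $V_s$ to $\beta$. Let $\Pi$ choose $s$ uniformly and then draw $\beta$ from $N(\beta_s^*,I/B)$ on $V_s$. Put
$$\Omega(Q)=B\,\mathrm{KL}(\widetilde Q\|\Pi),\qquad \mathrm{Div}(Q',Q)=B\,\mathrm{KL}(\widetilde Q'\|\widetilde Q).$$
Convexity gives $0\le\Omega\le D$. If $Q'$ is random with mean $Q$, then
$$\mathbb E\,\Omega(Q')-\Omega(Q)=\mathbb E\,\mathrm{Div}(Q',Q). \tag{7}$$

The noise added to $g_i$ has variance at most $B$. Convexity of the exponential on $[0,B]$ and on $[-B,0]$ therefore gives, for real $\lambda$,
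$$B\log\widetilde Qe^{\lambda g_i/B}\le(e^\lambda-1)(a_i-1)+(e^{-\lambda}-1)(b_i-1)+\lambda^2/2.$$
Now use $\lambda^2/2\le e^\lambda+e^{-\lambda}-2$ and the variational inequality $\mathrm{KL}(P'\|P)\ge P'f-\log Pe^f$. We obtain
$$\mathrm{Div}(Q',Q)\ge\lambda t_i(Q')-(e^\lambda-1)a_i(Q)-(e^{-\lambda}-1)b_i(Q). \tag{8}$$

*Step 2: a revealing procedure.* Let $Q$ now be any $\mathcal Q$-valued function of the signs. It suffices to prove
$$\mathbb E\sum_i\sigma_i\ell_i\le6D/\delta+C\delta\sum_i\mathbb Ea_i. \tag{9}$$

We reveal information about $Q$ and remove indices one at a time. At any moment, $\mathcal F$ is the information revealed and $\mathcal I$ is the set of indices not yet removed. Initially $\mathcal F$ is trivial and $\mathcal I=\{1,\dots,n\}$. A bar denotes conditional expectation given $\mathcal F$.

We track two quantities. The first is $\Phi=\Omega(\bar Q)$. The second, $K$, is the Kullback–Leibler divergence of the conditional law of $\sigma_{\mathcal I}$ from the uniform law, so initially $K=0$. Write $\partial\Phi$ and $\partial K$ for their conditional expected changes in one step. By (7), $\partial\Phi\ge0$.

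Run through the levels $T=B,B/2,\dots,2^{-N}B$. At each level visit $i=1,\dots,n$, doing nothing if $i$ has been removed. Call $\alpha\in\{T,2T,\dots\}$ *heavy* if
$$\Pr(t_i\ge\alpha\mid\mathcal F)\ge e^{-\alpha/T}\min(1,\bar a_i/\alpha)^2.$$
A visit proceeds as follows.

- If $\bar b_i\le3\bar a_i$, remove $i$.
- Otherwise, if a heavy $\alpha$ exists, take the smallest one and *test*: reveal whether $t_i\ge\alpha$. If the answer is yes, remove $i$.

In all other cases $i$ survives the visit. A positive test makes $\bar t_i>0$, so $\bar b_i\le3\bar a_i$ holds just before every removal. The information revealed at a removal is specified in Step 4.

*Step 3: the cost of a test.* Let $\pi=\Pr(t_i\ge\alpha\mid\mathcal F)$, and let $Q'$ be the conditional mean of $Q$ after a positive answer. Put $\lambda_0=\max\{0,\log(\alpha/\bar a_i)\}$. Since $\bar b_i>3\bar a_i$, applying (8) with $\lambda=1$ and with $\lambda=\lambda_0$ gives
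$$\mathrm{Div}(Q',\bar Q)\ge\alpha\max(1,\lambda_0-1)\ge\alpha(1+\lambda_0)/3.$$
The increase $\partial K$ is at most the entropy of the answer. As $\alpha$ is heavy and $\alpha\ge T$,
$$T\,\partial K\le T\pi\log(e/\pi)\le T\pi(1+\alpha/T+2\lambda_0)\le2\pi\alpha(1+\lambda_0)\le6\,\partial\Phi. \tag{10}$$

*Step 4: a removal.* Let $\mathcal G$ be generated by $\mathcal F$ and $\sigma_{\mathcal I\setminus\{i\}}$. Let $\mu$ be a conditional median of $t_i$ given $\mathcal G$, and put $m_i=\mathbb E(\sigma_i\mid\mathcal G)$. Define $\sigma_i'=\mathrm{sign}(t_i-\mu)$, breaking ties with fresh randomness so that $\sigma_i'$ is fair given $\mathcal G$. On removing $i$, reveal $\sigma_i'$.

Given $\mathcal F$, this sign is independent of the remaining signs. The chain rule and Pinsker's inequality therefore give
$$\partial K\le-\mathbb E(m_i^2\mid\mathcal F)/2.$$
Apply (8) with $\lambda=\delta\sigma_i'$ and average over the two outcomes. Since $\cosh\delta-1\le\delta^2$ and $\bar a_i+\bar b_i\le4\bar a_i$,
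$$\partial\Phi\ge\delta\,\mathbb E(\sigma_i't_i\mid\mathcal F)-4\delta^2\bar a_i.$$
Also $|\ell_i-\mu_+|\le|t_i-\mu|$, and $(\mu_+)^2\le2\mathbb E(\ell_i^2\mid\mathcal G)$ because $\mu$ is a median. Hence
$$\mathbb E(\sigma_i\ell_i\mid\mathcal G)\le\mathbb E(\sigma_i't_i\mid\mathcal G)+m_i\mu_+\le\mathbb E(\sigma_i't_i\mid\mathcal G)+\frac{Tm_i^2}{2\delta}+\frac\delta T\mathbb E(\ell_i^2\mid\mathcal G).$$
The last three displays give
$$\mathbb E(\sigma_i\ell_i\mid\mathcal F)\le\frac{\partial\Phi-T\,\partial K}\delta+4\delta\bar a_i+\frac\delta T\mathbb E(\ell_i^2\mid\mathcal F). \tag{11}$$

*Step 5: summation.* The expected changes in $\Phi$ sum to at most $D$. The quantity $K$ is non-negative and starts at zero, and $T$ never increases. Summation by parts therefore gives $\sum T\,\mathbb E\partial K\ge0$, where the sum runs over all steps.

Let $T_i$ be the level at which $i$ is removed. By (10) and (11),
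$$\mathbb E\sum_i\sigma_i\ell_i\le\frac{6D}\delta+\sum_i\Big[4\delta\,\mathbb Ea_i+\delta\,\mathbb E(\ell_i^2/T_i;\ i\text{ removed})+\mathbb E(\ell_i;\ i\text{ never removed})\Big]. \tag{12}$$

Fix $i$, and let $Y_T$ be the value of $\bar a_i$ at the start of its visit at level $T$. These values form a martingale as $T$ decreases. Conditionally on the start of that visit, for every integer $j\ge1$,
$$\Pr(i\text{ survives},\ t_i\ge jT\mid\mathcal F)\le e^{-j}\min(1,Y_T/T)^2. \tag{13}$$
Indeed, the left side is zero if $jT$ is heavy, and otherwise the definition of heaviness gives the bound. In particular, the last term in (12) is at most $2^{1-N}B$.

If $T_i=B$, then $\ell_i^2/T_i\le\ell_i$. Otherwise $i$ survived level $T=2T_i$, and
$$\ell_i^2/T_i\le2\ell_i+2T\sum_{j\ge1}(j+1)^2\,\mathbf 1(t_i\ge jT).$$
By (13),
$$\mathbb E(\ell_i^2/T_i;\ i\text{ removed})\le2\mathbb Ea_i+C\sum_T\mathbb E\min(T,Y_T^2/T).$$
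To bound the last sum, use the concave functions $\phi_T(x)=xT/(x+T)$. They satisfy
$$\phi_T(x)-\phi_{T/2}(x)=\frac{x^2T}{(x+T)(2x+T)}\ge\frac16\min(T,x^2/T).$$
Jensen's inequality gives $\mathbb E\phi_{T/2}(Y_T)\ge\mathbb E\phi_{T/2}(Y_{T/2})$. The sum therefore telescopes to at most $6\,\mathbb E\phi_B(Y_B)\le6\,\mathbb Ea_i$. Letting $N\to\infty$ in (12) proves (9). ∎

### A.2 Proof of Lemma 1

The only property of the penalty used here is $\lambda_n=O(d^{1/4}\sqrt{\log S/n})$.

*Step 1: a uniform deviation bound.* Fix $M\ge1$ and put $r^2=M\Delta_n$, so that $r\to0$. Let
$$\Theta=\{(s,\beta):\beta\in V_s,\ \|\beta-\beta_s^*\|\le r,\ L(\beta)\le2\}.$$
By (1) and Condition 2, Lemma 2 applies with $B=C\sqrt d$, and $D/n\le CM\Delta_n^2$.

Let $Z$ be the supremum of $|L_n-L|$ over all convex combinations of vectors in $\Theta$. Then $1+L_n\le3+Z$ on $\Theta$. Every symmetric process satisfies $\mathbb E\sup_Q|X_Q|\le2\mathbb E\sup_QX_Q+\mathbb E|X_{Q_0}|$. Take $Q_0$ to be the point mass at $\beta_1^*$, whose loss has second moment at most $B$ because $L(\beta_1^*)\le L(0)=1$. Symmetrisation and Lemma 2 give
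$$\mathbb EZ\le C\{\delta(3+\mathbb EZ)+D/(n\delta)\}+2\sqrt{B/n}.$$
With $\delta=\sqrt{D/n}\to0$, this yields $\mathbb EZ\le C\sqrt M\Delta_n$ for large $n$.

*Step 2: localisation.* Suppose that $(s,\hat\beta_s)\notin\Theta$. Let $\beta$ be the point where the segment from $\beta_s^*$ to $\hat\beta_s$ leaves $\Theta$. Then $\|\beta-\beta_s^*\|=r$ or $L(\beta)=2$. By convexity, the penalised objective at $\beta$ is no larger than at $\beta_s^*$. Consequently
$$\min(c_0M\Delta_n/2,\,1)\le L(\beta)-L(\beta_s^*)\le2Z+C\lambda_n.$$
For large $M$, Markov's inequality shows that this happens for some $s$ with probability at most $C/\sqrt M+o(1)$.

The same argument applies to the $J$ training samples, and Step 1 also applies to each validation fold. This proves (3), (4) and the bound $O_p(\sqrt{\Delta_n})$ in (2).

*Step 3: the other bound in (2).* For a fixed $\beta\in V_s$ and any $r>0$, put
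$$Z_s(r)=\sup_{u\in V_s,\ \|u\|\le r}|(L_n-L)(\beta+u)-(L_n-L)(\beta)|.$$
The hinge loss is 1-Lipschitz. Symmetrisation, contraction (Ledoux and Talagrand, 1991, Theorem 4.12) and the bounded differences inequality give
$$\mathbb EZ_s(r)\le4Br/\sqrt n,\qquad \Pr\{Z_s(r)>\mathbb EZ_s(r)+Br\sqrt{2t/n}\}\le e^{-t}. \tag{14}$$
Taking $\beta=\beta_s^*$, we obtain $\max_sZ_s(r)=O_p(r\sqrt{d\log S/n})$.

We need only consider $d\log S/n\le\Delta_n$. On the sphere of radius $r=M\sqrt{d\log S/n}$ about $\beta_s^*$, the risk increases by at least $c_0r^2/2$. For large $M$, this exceeds the sum of $Z_s(r)$ and the penalty change $O(\lambda_nr)$ for all $s$, with probability arbitrarily close to one. By convexity, every fit then lies inside its sphere. The fold fits are treated in the same way. ∎

### A.3 Proofs of Theorems 1 and 3

Theorem 3 follows from (3). For Theorem 1, the Lipschitz property gives
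$$\sup_w\big|L\{\tilde\beta^{[-j]}(w)\}-R_n(w)\big|\le\sqrt{\Lambda_n}\max_s\|\tilde\beta_s^{[-j]}-\hat\beta_s\|.$$
Combine this with (2) and (4). The last assertion follows because $\Lambda_n=O(d)$ and $\Delta_n=O(\Gamma_n)$. ∎

### A.4 Regularity of the two designs

We identify each $V_s$ with its coordinate space, and write $L^\circ$ for the risk before smoothing.

Jensen's inequality gives $L\ge(1-n^{-5})L^\circ$ everywhere. On convex combinations of bounded vectors from the spaces $V_s$, we have $L-L^\circ=O(n^{-4})$, because such combinations have $\ell_1$ norm $O(\sqrt d)$. The same bound holds for the empirical losses with probability at least $1-n^{-4}$.

*The background risk.* Let $F$ be the hinge risk under (6). Write $\beta=\theta\mathbf e+\gamma$ with $\gamma\perp\mathbf e$, and put $W=\gamma^{\mathrm T}\varepsilon$. For $\|\beta-\mathbf e\|\le1/20$, integration over $U$ gives
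$$F(\beta)=\frac{\mathbb E\{(1-W)_+^2-(1-W-2\theta)_+^2\}}{4\theta}=\frac{1+\|\gamma\|^2}{4\theta}+O(\|\gamma\|^4). \tag{15}$$
The last step holds because the integrand equals $(1-W)^2$ when $|W|\le1/2$, and differs from it by $O(W^4)$ otherwise.

For a direction $u=u_1\mathbf e+u_\perp$, put $Y=u_1(1-W)/\theta+u_\perp^{\mathrm T}\varepsilon$. The gradient of $F$ is Lipschitz on this ball, and its second derivative in direction $u$ is, almost everywhere,
$$(2\theta)^{-1}\mathbb E\{Y^2\,\mathbf 1(0<1-W<2\theta)\}.$$
Here $(\mathbb EY^2)^{1/2}=\|u-(u_1/\theta)(\beta-\mathbf e)\|$ lies between $\frac{18}{19}\|u\|$ and $\frac{20}{19}\|u\|$. Also $\mathbb EY^4\le3(\mathbb EY^2)^2$ and $\Pr(|W|>1/2\mid y)\le0.01$. By the Cauchy–Schwarz inequality, the event $|W|\le1/2$ carries at least a fraction $1-\sqrt{0.03}$ of $\mathbb EY^2$. Thus
$$I/3\preceq\nabla^2F\preceq I\quad\text{on }\{\|\beta-\mathbf e\|\le1/20\}. \tag{16}$$
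Smoothing changes $W$ and $Y/\|u\|$ by $O(n^{-4})$, and all other types contribute convex functions. Hence $L$ is strongly convex with modulus $1/8$ on this ball in every $V_s$.

*The minimisers in DGP1.* For $s\ge1$, let $\mathbf f$ be the unit vector equal to $\mathbf 1/\sqrt q$ on the block. Take $\beta=\mathbf e+\rho u$ with $\|u\|\le2$, and put $g=\mathbf f^{\mathrm T}u$. The block $\mathbf 1$ then has score $\nu g$, and $|\nu g|\le1/4$. The types contribute as follows.

- By (15), the background changes the risk by $-\rho u_1/8+\rho^2\|u\|^2/8+O(\rho^3)$.
- The loss is linear on the noise, probe and null types. Their total change is $\rho u_1/8$.
- The kink type contributes $k\rho^2\psi(g)+O(\omega\rho)$, where $\psi(g)=\mathbb E|h(U-1)+g|$.

Since $\rho\to0$ and $\omega=o(\rho)$, uniformly on $\|u\|\le2$,
$$L(\mathbf e+\rho u)-L(\mathbf e)=\rho^2\big[\|u\|^2/8+k\{\psi(g)-\psi(0)\}+o(1)\big]. \tag{17}$$
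Thus $\beta_s^*=\mathbf e+o(\rho)$ for $s\ge1$. For candidate $0$, the risk $L^\circ$ near $\mathbf e$ is $F/2+\theta/8$ plus a constant, so its minimiser is $\mathbf e$. Smoothing moves it by $O(n^{-2})$.

*The minimisers in DGP2.* Put $F_1(\beta)=F(\beta)/2+1/2+\mathbf e^{\mathrm T}\beta/8$. This convex function has zero gradient at $\mathbf e$, so its minimum is $F_1(\mathbf e)=3/4$.

Drop the positive part in the loss on the rare and null types. Under $P_l$, for arbitrary $\beta_s\in V_s$ and $w\in\mathcal W$, this gives
$$L^\circ\Big(\sum_sw_s\beta_s\Big)\ge F_1(\bar\beta)-\frac\vartheta8w_l\,\mathbf e^{\mathrm T}\beta_l, \tag{18}$$
where $\bar\beta$ is the weighted average of the $\beta_s$ viewed in $\mathbb R^d$. Equality holds when all weight is on one vector within $1/20$ of $\mathbf e$. By (15), the minimiser is $(1-\vartheta)^{-1/2}\mathbf e$ for candidate $l$ and $\mathbf e$ for the others. Smoothing again moves these by $O(n^{-2})$.

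*The conditions.* Conditions 1 and 2 hold by construction, with common support $[-C',C']^p$. Every $\beta_s^*$ lies within $1/30$ of $\mathbf e$. Hence Conditions 3 and 5 hold, with $c_0=1/8$ and $r_0=1/60$.

For Condition 4, consider the margin $yx^{\mathrm T}\beta_s^*$ on $[0.9,1.1]$. Given $y$, the background contributes a density between $0.2$ and $0.3$. The kink type contributes $O(\omega/\nu)=O(1/q)$, and the component $C'\mathbf t$ contributes $O(n^{-5}\sqrt d)$. No other type reaches this interval.

Finally, the null type has probability at least $1/16$ and mean loss at least one. Thus $L\ge1/20$ everywhere, which gives Condition 6. ∎

### A.5 Proof of Theorem 2

Use DGP1, and apply Lemma 1 with its actual sizes $q+2$ and $m+1$. The penalty condition in A.2 still holds if these sizes were lowered, since then $\sqrt q\log m\ge cn^{1/4}$. For these sizes,
$$\Delta_n=o(\nu),\qquad r_n=O(\rho),\qquad \lambda_n=o(\rho),\qquad \rho=o(\nu).$$
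Uniform consistency and the optimality of $\hat w_{\rm in}$ follow.

Fix a small $\alpha>0$. The constants $C$ below depend only on $J$.

*Step 1: the noise averages.* Let $X_s$ be $\omega^{-1}$ times the sample mean of $\zeta_s\mathbf 1(\text{noise type})$. Let $X_{sj}$ be the same statistic computed without fold $j$. Define $\mathcal E_1$ as the event that, for all $s\ge1$ and all $j$,
$$|X_s|\le1+\alpha,\quad |X_{sj}|\le\chi+\alpha,\quad X_s+X_{sj}\le\sqrt{3+\chi^2}+\alpha,\quad X_{s1}-X_{sj}\le2+\alpha,$$
and that there are $s'$ and $s''$ with
$$X_{s'}\ge1-\alpha,\qquad X_{s''1}\ge\chi-\alpha.$$

Condition on everything except the signs $\zeta_s$, $s\ge1$. Each fold contains $\{1+o_p(1)\}n/(8J)$ noise observations.

Suppose first that $m\to\infty$. The four statistics above are weighted sums of fair signs. Their variances, multiplied by $2\log m$, tend to $1$, $\chi^2$, $3+\chi^2$ and at most $2J/(J-1)^2\le4$. Hoeffding's inequality and a union bound give the four upper bounds with probability tending to one.

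A sum of $N$ fair signs exceeds $t\sqrt N$ with probability $\exp\{-(1+o(1))t^2/2\}$ when $t\to\infty$ and $t=o(\sqrt N)$ (Dembo and Zeitouni, 1998, Theorem 3.7.1). This applies because $\log m=o(n)$. Each candidate therefore meets either lower bound with probability $m^{-c+o(1)}$ for some $c<1$. The candidates are conditionally independent, so $\Pr(\mathcal E_1)\to1$.

Now suppose that $m=2$. The $2J$ single-fold means, divided by $\omega$, have a nondegenerate normal limit. The event $\mathcal E_1$ holds near the point where these means are $(1,\dots,1)$ for candidate $1$ and $(0,\chi,\dots,\chi)$ for candidate $2$. Indeed, at that point $X_2=1/\chi$, $X_{21}=\chi$, and $\chi+1/\chi\le\sqrt{3+\chi^2}$. Hence the conditional probability of $\mathcal E_1$ stays bounded away from zero.

*Step 2: the fits.* On $\{\mathbf e+\rho u:\|u\|\le2\}$, the signs $\zeta_s$ enter the unsmoothed empirical loss of candidate $s$ only through the term $-\rho^2X_s\mathbf f^{\mathrm T}u$. The rest of that loss is the same function for all $s\ge1$.

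By (14), the centred increment of this common function has expected supremum $O\{\rho^2/(\omega\sqrt n)\}$. Let $\mathcal E_2$ be the event that the supremum is at most $\alpha^2\rho^2$ for the full sample and for all $J$ training samples. Then $\Pr(\mathcal E_2)\to1$ if $m\to\infty$, and $\Pr(\mathcal E_2)\ge1/2$ if $m=2$ and $K_0$ is large.

The event $\mathcal E_2$ does not involve the signs $\zeta_s$, $s\ge1$. Thus $\Pr(\mathcal E_1\cap\mathcal E_2)$ tends to one in the first case and has a positive lower limit in the second. We work on this intersection, discarding events of vanishing probability.

By (17), the penalised objective divided by $\rho^2$ equals, up to an additive constant and an error of at most $2\alpha^2$,
$$\|u\|^2/8+k\psi(\mathbf f^{\mathrm T}u)-x\,\mathbf f^{\mathrm T}u.$$
Here $x=X_s$ for the full fit, and $x=X_{sj}$ for a fold fit. Since $\psi'(g)=\max\{-1,\min(1,g/h)\}$, this function is minimised at $G(x)\mathbf f$, where $G$ is odd and
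$$G(x)=\begin{cases}hx/x_*,&0\le x\le x_*,\\ h+4(x-x_*),&x>x_*.\end{cases}$$
It exceeds its minimum by at least $\|u-G(x)\mathbf f\|^2/8$, and $|G(x)|<1$ on $\mathcal E_1$. By convexity, for all $s\ge1$ and all $j$,
$$\|\hat\beta_s-\mathbf e-\rho G(X_s)\mathbf f\|\le6\alpha\rho,\qquad \|\tilde\beta_s^{[-j]}-\mathbf e-\rho G(X_{sj})\mathbf f\|\le6\alpha\rho. \tag{19}$$
Taking $s=s'$ proves (5), because no sizes are lowered when $\Gamma_n\to0$. By Lemma 1, the fits of candidate $0$ equal $\mathbf e+O_p(\rho)$.

*Step 3: the risk of an average.* Consider either the full fits or the fits without one fold. Write them as $\beta_s=\mathbf e+\rho u_s$, and put $g(w)=\sum_{s\ge1}w_s\mathbf f^{\mathrm T}u_s$.

Uniformly in $w$, the background, noise, null and kink types contribute $1/8$, $2/8$, $1/8$ and $0$ to the risk, up to $O_p(\rho)$. Adding the two probes gives
$$L\Big(\sum_sw_s\beta_s\Big)=\frac58-\frac\nu8g(w)+\frac18\{1-Aw_0+\nu g(w)\}_++o_p(\nu). \tag{20}$$
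The positive-part term vanishes when $w_0=2/A$.

*Step 4: the choice made by CV.* Put $G_s=J^{-1}\sum_jG(X_{sj})$ and $G_{\max}=\max_{s\ge1}G_s$. For candidate $s''$, we have $G(X_{s''1})\ge h+4\eta-4\alpha$, and $X_{s''j}\ge\chi-2-2\alpha\ge-x_*$ for every $j$. Since $\eta=Jh$, it follows that $G_{\max}\ge3h-4\alpha$.

Compare $\hat w=\hat w_{\rm cv}$ with the vector that puts $2/A$ on candidate $0$ and the rest on a maximiser of $G_s$. By (4), (19) and (20),
$$\sum_{s\ge1}\hat w_sG_s\ge(1-2/A)G_{\max}-C\alpha.$$
Call $s\ge1$ *ordinary* if $X_{sj}\le x_*$ for every $j$. Such a candidate has $G_s\le h$. If $\pi$ is the total weight of the ordinary candidates, then
$$\pi(G_{\max}-h)\le2G_{\max}/A+C\alpha,$$
and hence $\pi\le3/A+C\alpha$.

Every other candidate $s\ge1$ satisfies
$$X_s\le\sqrt{3+\chi^2}+\alpha-x_*=1-\eta+\alpha.$$
Therefore $\sum_{s\ge1}\hat w_sX_s\le1-\eta+3/A+C\alpha$.

In contrast, putting $2/A$ on candidate $0$ and the rest on $s'$ gives $\sum_{s\ge1}w_sX_s\ge1-2/A-\alpha$. All the $X_s$ lie in $[-x_*,x_*]$, where $G$ is linear. Applying (19) and (20) to the full fits, and using $5/A=\eta/2$, we obtain
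$$\mathrm{Reg}(\hat w_{\rm cv})\ge\nu\Big(\frac{h\eta}{16x_*}-C\alpha\Big).$$
A sufficiently small $\alpha$ completes the proof. ∎

### A.6 Proof of Theorem 4

Use DGP2. Let $P_0$ be the law in which every $\iota_s$ has mean $1/2$. We use the same symbols for the laws of the whole sample.

The events $\mathcal B_l=\{\hat w_l>1/2\}$ are disjoint, so some $l=l_n$ has $P_0(\mathcal B_l)\le1/S$. On the underlying variables that generate the sample, the likelihood ratio of $P_l$ to $P_0$ has second moment
$$\{1+\vartheta^2/(4\sqrt q)\}^n\le\sqrt S.$$
By the Cauchy–Schwarz inequality, $P_l(\mathcal B_l)\le S^{-1/4}$.

Work under $P_l$. Lemma 1, applied to candidate $l$ alone, gives
$$\hat\beta_l=(1-\vartheta)^{-1/2}\mathbf e+O_p(\sqrt{d/n}).$$
Thus $\hat\theta=\mathbf e^{\mathrm T}\hat\beta_l\ge1-o_p(1)$. By (16) and the equality case of (18),
$$\xi_n\le L(\hat\beta_l)\le\frac34+\frac{\vartheta^2}2-\frac{\vartheta\hat\theta}8+O_p(d/n).$$
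Outside $\mathcal B_l$, and provided $\hat\theta\ge0$, inequality (18) gives
$$R_n(\hat w)\ge(1-n^{-5})\Big(\frac34-\frac{\vartheta\hat\theta}{16}\Big),$$
whatever the other fits are.

The growth assumptions imply $d/n=o(\vartheta)$ and $\vartheta\ge c\min(1,\Delta_n)$. Since $\vartheta\le1/40$, the regret outside $\mathcal B_l$ is at least $\vartheta/20-o_p(\vartheta)$. ∎

### A.7 Proof of Corollary 1

Sufficiency follows from Theorems 1 and 3 and Condition 6.

In both lower-bound designs, $\xi_n\le1$ with probability tending to one. A regret bounded away from zero therefore rules out asymptotic optimality. It is enough to construct the design along a subsequence, since any fixed regular design can be used for the remaining $n$.

For (a), take a subsequence on which $\Gamma_n$ is bounded away from zero and $S$ is either constant or divergent. Then apply Theorem 2.

For (b), take a subsequence on which $\sqrt d\log S\ge cn$. On it, $d^{3/2}/(n\log S)\le d^2/(cn^2)\to0$, so Theorem 4 applies. ∎
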